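# Spare links for the bin packing constraint in single-source networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the routing of virtual paths from one hub through a network whose edges are bundles of parallel links, when no path may be divided between links. Kang, Park and Park modeled this bin packing constraint for divisible bandwidths and expected the problem to be harder without divisibility. We measure the difficulty by the number of spare links per edge needed to turn a solution of the pattern linear program into a routing.

For divisible bandwidths, two spare links suffice. For arbitrary bandwidths, we prove that $N^{\Omega(1)}$ can be necessary on instances of size $N$. This holds in undirected networks with a single link capacity and at most two paths per link. Unless NP $\subseteq$ BPP, polynomial-time algorithms also need that many in the worst case, even on instances that can be routed with none.

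For directed networks we obtain a tight bound. If at most $w$ bandwidths lie in any interval $[a,2a)$, the worst-case number of spare links is $\Theta(\min\{w,\sqrt{w\log N}\})$, provided that $w$ is large and $N$ is at least a fixed power of $w$.

*Keywords:* Bin packing; Unsplittable flow; Integrality gap; Hardness of approximation; Telecommunications

## 1. Introduction

Two neighboring switches of a transport network are usually joined by several physical links. A leased connection, or virtual path (VP), follows one route and must occupy a single link on each edge of that route. Whether an edge can carry its traffic is therefore a bin packing question.

Kang, Park and Park [10] called this the *bin packing constraint*. They expressed it by a few linear inequalities when the bandwidths are *divisible*, that is, when each divides all larger ones. They also remarked that the constraint makes network design harder, and that the loss of divisibility would make it harder still. This paper quantifies both remarks for traffic that originates at one hub.

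We are given a directed or undirected graph $G=(V,E)$ with a hub $s$. Edge $e$ consists of $y_e$ links of capacity $b_e$; several facility types can be represented by parallel edges. Each VP has an integer bandwidth and a destination. A *routing with $\Delta$ spare links* gives each VP a simple path from $s$ to its destination and packs the VPs on each edge $e$ into $y_e+\Delta$ links.

An instance is *feasible* if $\Delta=0$ is possible. It is *fractionally feasible* if the pattern relaxation of Section 3 has a solution. The VPs are listed individually, and the *size* $N$ is the total number of nodes, edges and VPs.

Let $w$ be the largest number of distinct bandwidths in an interval $[a,2a)$. Divisible bandwidths have $w=1$, and a union of $k$ divisible families has $w\le k$. The following upper bounds come from standard tools.

**Theorem 1.** *Given a fractional solution, a routing with $O(\min\{w,\sqrt{w\log N}\})$ spare links can be found in expected polynomial time. If the bandwidths are divisible, two spare links suffice.*

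**Proof.** See Section 4. □

The main results are lower bounds. Call an instance *elementary* if all links have the same capacity, every bandwidth lies strictly between $3/8$ and $5/8$ of that capacity, and all numbers are bounded by a fixed polynomial in $N$. A link of an elementary instance holds at most two VPs.

**Theorem 2.** *There is a constant $\delta>0$ for which the following hold.*

(a) *There are arbitrarily large, fractionally feasible, elementary undirected instances that have no routing with $N^\delta$ spare links.*

(b) *Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm routes every feasible elementary undirected instance with $N^\delta$ spare links.*

**Theorem 3.** *There is a constant $c>0$ for which the following hold, where $\Delta^*=c\min\{w,\sqrt{w\log N}\}$.*

(a) *For all sufficiently large $w$ and all $N\ge w^{160}$, some fractionally feasible, elementary, directed acyclic instance with at most $w$ bandwidths and size at most $N$ has no routing with $\Delta^*$ spare links.*

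(b) *Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm routes every feasible, elementary, directed acyclic instance with $\Delta^*$ spare links.*

**Proof of Theorems 2 and 3.** See Sections 5 and 6. □

The problem combines two well-studied ones. The first is single-source unsplittable flow, in which the links of an edge are pooled. Dinitz, Garg and Goemans [3] made any fractional flow unsplittable while adding at most the largest demand to each edge. Without the bin packing constraint, one spare link would thus suffice for all our instances.

The second is bin packing, which is the case of one edge. Karmarkar and Karp [11] rounded the relaxation of Gilmore and Gomory [6] with $O(\log^2N)$ additional bins, and Hoberg and Rothvoss [9] reduced this to $O(\log N)$. The gap was recently shown to be unbounded [14], with later lower bounds of order $\log^*N$ [4] and $\sqrt{\log N/\log\log N}$ [16]. These are the strongest earlier lower bounds for our problem that we know of.

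Each of the two problems thus has at most a logarithmic additive error, whereas their combination has a polynomial one. This happens although the packing problem on each edge is only a matching problem. The reason is that bandwidths can serve as identities. A nearly full edge can force almost every VP to enter the network at a place reserved for its bandwidth, so that one hub behaves like many sources.

Our construction also uses two known ideas. Directions in convex position make straight paths unique, as in the graphs of Hesse [8]; related constructions were used for multicommodity routing by Chuzhoy et al. [2]. Signed sums of set splitting constraints turn many small violations into a large one, as in the discrepancy hardness proof of Charikar, Newman and Nikolov [1].

Section 2 collects the facts needed about one edge. Section 3 states the relaxation, and Section 4 rounds it. Section 5 constructs the hard networks, Section 6 analyzes them, and Section 7 closes with open questions. Four lemmas are proved in Appendix A.

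## 2. Bin packing constraint

Let $a_t$, $t\in T$, be the distinct bandwidths. A *pattern* for capacity $b$ is a vector $p\in\mathbf Z_+^T$ with $\sum_t a_tp_t\le b$. Let $P(b)$ be the convex hull of the patterns. It is closed under decreasing coordinates within the nonnegative orthant. If $n_t$ VPs of each type $t$ fit in $y$ links, then $n\in yP(b)$.

We use two known converses.

**Theorem 4** [10, 13]. *If the bandwidths are divisible, then*
$$P(b)=\Big\{x\ge0:\ \sum_{t\in T}\lfloor a_t/a_k\rfloor x_t\le\lfloor b/a_k\rfloor,\ k\in T\Big\},$$
*and for integer $y$ every integer vector in $yP(b)$ can be packed into $y$ links by first-fit decreasing.*

**Theorem 5** [9]. *For arbitrary bandwidths and real $y\ge0$, an integer vector in $yP(b)$ can be packed into $y+O(\log(2+y))$ links in expected time polynomial in the input, with items listed individually.*

The error in Theorem 5 can be bounded in terms of $w$ alone.

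**Lemma 1.** *An integer vector in $yP(b)$, given with its representation by patterns, can be packed into $y+O(\log 2w)$ links in expected polynomial time.*

**Proof.** See Appendix A.1. □

## 3. Modeling the single-source routing problem

We use the following notation.

- $n_t^v$: number of VPs of type $t$ with destination $v$.
- $f_t(e)$: flow of type $t$ on edge $e$, measured in VPs. On an undirected edge, both directions are added.

A *fractional solution* consists of flows that satisfy

$$\text{(LP)}\qquad f_t\text{ sends }n_t^v\text{ units from }s\text{ to each }v\qquad\forall t\in T,\tag{1}$$
$$(f_t(e))_{t\in T}\in y_eP(b_e)\qquad\forall e\in E.\tag{2}$$

For divisible bandwidths, Theorem 4 turns (2) into the bin packing inequalities of [10], and LP has polynomial size.

In general, the pricing problem for (2) is a knapsack problem. The standard combination of the ellipsoid method with a knapsack approximation scheme, as in [11], solves a feasible LP after each $y_e$ is multiplied by $1+1/N$. Since we may assume $y_e\le N$, this costs one more spare link. The general bound of Theorem 1 is therefore attainable without a given fractional solution.

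In a design problem, the $y_e$ are variables subject to costs and port limits. Theorem 1 then applies after their LP values are rounded up.

## 4. Rounding algorithm

We prove Theorem 1. First cancel opposite flows and cycles, so that each $f_t$ is acyclic. The flows that satisfy (1) and lie between $\lfloor f_t\rfloor$ and $\lceil f_t\rceil$ form an integral polytope. We can therefore sample an integral flow $F_t$ in it with mean $f_t$. Do this independently for all $t$, and decompose each $F_t$ into routes. If $F_t(e)>0$, then $f_t(e)>0$ and hence $a_t\le b_e$.

### 4.1. Divisible bandwidths

On edge $e$, the vector $(\lfloor f_t(e)\rfloor)_t$ fits in $y_e$ links by Theorem 4. At most one VP of each type remains. The largest takes one spare link. By divisibility, the others have a smaller total bandwidth and fit in a second one.

### 4.2. Arbitrary bandwidths

Divide the bandwidths into classes $[2^j,2^{j+1})$, and put
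$$\Gamma=\min\big\{w,\lceil\sqrt{2w\ln N}\,\rceil\big\}.$$
For an edge $e$ and a type $k$, sum $F_t(e)-f_t(e)$ over the types $t$ in the class of $k$ with $a_t\ge a_k$. This sum has at most $w$ independent terms, each with mean zero and range at most one. It never exceeds $w$, so by Hoeffding's inequality it exceeds $\Gamma$ with probability at most $N^{-4}$. There are at most $N^2$ such sums. Repeat the sampling until none exceeds $\Gamma$.

On edge $e$, set aside the $\Gamma$ largest VPs of each class, or the whole class if it has fewer. Their total bandwidth is at most $4\Gamma b_e$, so first fit packs them into at most $8\Gamma+1$ links.

Within each class and above each threshold, the number of remaining VPs is at most the corresponding fractional amount. Their count vector is thus obtained from $(f_t(e))_t$ by deleting mass and moving mass to smaller bandwidths. Deleting or shrinking an item preserves a pattern, so this vector lies in $y_eP(b_e)$. Lemma 1 packs it into $y_e+O(\log 2w)$ links. Since $\log 2w=O(\Gamma)$, Theorem 1 follows. □

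Rounding demand classes separately goes back to [12], and randomized rounding of flows to [15].

## 5. Construction of the hard networks

### 5.1. Partition systems

A *partition system* on $\nu$ elements is a list of $Q$ partitions of $\{1,\dots,\nu\}$ into sets of size 2 or 4. In particular, $\nu$ is even. For $x\in\{\pm1\}^\nu$, write $x(C)=\sum_{i\in C}x_i$.

The system is *balanced* if some $x$ has $x(C)=0$ for every set of every partition. It is *$\gamma$-unbalanced* if, for every $x$, some partition has at least $\gamma\nu$ sets with $x(C)\ne0$.

**Lemma 2.** (a) *If $4\mid\nu$, there is a $\frac16$-unbalanced system with $Q=3$.*

(b) *For some constants $Q$ and $\gamma>0$, it is NP-hard to distinguish balanced systems from $\gamma$-unbalanced ones.*

**Proof.** See Appendix A.2. □

From now on $Q$ and $\gamma$ are constants, and $\nu$ is sufficiently large. Fix a partition system and integer parameters
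$$B\ge\nu^8,\qquad K=12B^8,\qquad J=\begin{cases}4&\text{in the directed case,}\\ K&\text{in the undirected case.}\end{cases}$$

The network will consist of $K$ copies of one gadget, each used by $J$ blocks of VPs. The copies share the edges at the hub, so spare links there can disturb only a small fraction of the traffic. In the undirected case, the many blocks similarly dilute the spare links inside each copy.

### 5.2. Lines and groups

Let $\Omega=\{1,\dots,B\}^3$, and let $v_i=(1,i,i^2)$ for $i=1,\dots,2\nu$. A *line of direction $i$* is a maximal sequence $z,z+v_i,z+2v_i,\dots$ in $\Omega$. Each point lies on one line of each direction. Direction $i$ has at most $(1+i+i^2)B^2$ lines, so the total number of lines satisfies
$$\Lambda\le24\nu^3B^2\le B^3.\tag{3}$$

There are two *sheets*, $+$ and $-$. Directions $1,\dots,\nu$ are *free* and belong to both sheets. The other directions are *fixed*: $\nu/2$ of them belong only to sheet $+$, and $\nu/2$ only to sheet $-$.

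At each $z\in\Omega$, independently, divide the directions into two *groups* as follows.

1. Choose one of the $Q$ partitions uniformly at random.
2. Put each of its sets into group 1 or group 2 by an independent fair coin. Let $S_g(z)$ be the resulting set of free directions in group $g$, and write $|S_g(z)|=2r_g(z)$.
3. Add $r_g(z)$ fixed directions of each sheet to group $g$. This is possible because $r_1(z)+r_2(z)=\nu/2$.

A *signing* assigns $+1$ or $-1$ to every line of a free direction. The signs of the free lines through $z$ form a vector $x^z\in\{\pm1\}^\nu$. Put
$$Z(z)=x^z(S_1(z))-x^z(S_2(z)).$$

**Lemma 3.** *There is $c_0=c_0(Q,\gamma)>0$ with the following property. If the system is $\gamma$-unbalanced, then with probability at least $3/4$ every signing satisfies*
$$\sum_{z\in\Omega}|Z(z)|\ge c_0\sqrt\nu\,B^3\qquad\text{and}\qquad\max_{z\in\Omega}|Z(z)|\ge c_0\min\{\nu,\sqrt{\nu\ln B}\}.\tag{4}$$

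**Proof.** See Appendix A.3. □

### 5.3. Nodes and edges

We describe a directed network. The undirected network is obtained by ignoring the orientation.

**Gates.** Each line $\lambda$ has a *gate* $u_\lambda$ and a *gate edge* from $s$ to $u_\lambda$ with $JK$ links. The gates are shared by all copies. Each of the $K$ copies has its own test edges and tracks.

**Test edges.** For every point $z$, sheet $\sigma$ and group $g$, there is a *test edge* $(z,\sigma,g)$ with $Jr_g(z)$ links. Its tail and head are new nodes.

**Tracks.** Every line $\lambda$ has a *terminal* $\tau_\lambda$. For each sheet $\sigma$ to which its direction $i$ belongs, it has a *track* from $u_\lambda$ to $\tau_\lambda$. The track visits the points $z$ of $\lambda$ in order. At each point it traverses the test edge $(z,\sigma,g)$ whose group contains $i$.

New edges, called *connectors*, join the gate to the first test edge of the track, consecutive test edges to each other, and the last test edge to the terminal. Each connector belongs to one track. It has $J/4$ links if $i$ is free and $J/2+1$ links if $i$ is fixed.

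By (3),
$$|E|\le K(3\nu+7)B^3\le KB^4.\tag{5}$$

### 5.4. Virtual paths

Put $M=4\nu+1$ and $H=4(J+1)M$. Every link has capacity $2H$. We write each bandwidth as $H$ plus an *offset*, and call a VP *positive* or *negative* according to the sign of its offset.

For each copy, each line $\lambda$ of direction $i$, and each *block* $k=1,\dots,J$, create two VPs.

- The *ordinary* VP is destined for $\tau_\lambda$ in that copy. Its offset is $kM-i$ if $i$ is free and $k$ is odd, or if $i$ is fixed and $k$ is even. Otherwise its offset is $-kM-i$.
- The *pad* is destined for $u_\lambda$ and has the opposite offset.

All offsets are smaller than $H/4$ in absolute value, so the instance is elementary. It has at most $4\nu J$ bandwidths and size at most $B^{20}$.

The absolute offsets of block $k$ lie in $[kM-2\nu,kM+2\nu]$, and these intervals are disjoint. Modulo $M$, an ordinary offset equals $-i$ and a pad offset equals $i$. Hence a link is exactly full only if it holds an ordinary VP and a pad of the same block and direction.

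Define the *reference flow* as follows. Each pad uses its own gate edge. An ordinary VP of a fixed direction uses its track. An ordinary VP of a free direction is divided equally between its two tracks.

**Lemma 4.** *The reference flow is a fractional solution, and it places at least $2y_e-2$ VPs on every edge $e$. If the system is balanced, the instance is feasible.*

**Proof.** A positive and a negative ordinary VP fit together whenever the block of the negative one is at least that of the positive one. We check each kind of edge.

- On a gate edge, pair every ordinary VP with its pad. This uses $JK$ links.
- On a fixed connector, pair block $k$ with block $k+1$ for even $k<J$, and leave blocks 1 and $J$ alone. This uses $J/2+1$ links for $J$ VPs.
- On a free connector, pair block $k$ with block $k+1$ for odd $k$, with weight $1/2$ on each pair. The total weight is $J/4$.
- On a test edge with $r=r_g(z)>0$, each block has $2r$ free VPs of weight $1/2$ and $r$ fixed VPs of the opposite sign. Give each free–fixed pair within a block weight $1/(2r)$. The total weight is $Jr$. If $r=0$, the edge is unused.

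This proves the first statement.

Now let $x$ balance the system. Send a free VP of direction $i$ and block $k$ through sheet $x_i$ if $k\equiv1,2\pmod4$, and through sheet $-x_i$ otherwise. A free connector then carries exactly $J/4$ of the pairs above. Since $x(S_g(z))=0$, a test edge carries $r$ free and $r$ fixed VPs of each block, and these can be paired. The other edges are packed as before. □

## 6. Lower bounds on the number of spare links

Fix any routing of the constructed instance with $\Delta\le\nu$ spare links.

### 6.1. Clean blocks

A pair consisting of a copy and a block is *clean* if both of the following hold:

- every ordinary VP of that copy and block uses its own gate edge followed by one of its own tracks;
- no other VP of that block uses an edge of that copy.

**Lemma 5.** *In the directed case, some copy is clean for all four blocks. In the undirected case, at least $JK/2$ pairs are clean.*

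**Proof.** See Appendix A.4. □

Let $I_k(e)$ be the number of positive VPs of block $k$ on edge $e$ minus the number of negative ones.

A clean pair defines a signing, namely the sheets chosen by its free VPs. The test edge $e=(z,\sigma,g)$ of its copy carries $r_g(z)+\sigma x^z(S_g(z))/2$ free VPs of its block $k$, and $r_g(z)$ fixed VPs of the opposite sign. Thus
$$|I_k(e)|=\tfrac12|x^z(S_g(z))|.$$
Summing over the four test edges at $z$ gives
$$\sum_{\sigma,g}|I_k(z,\sigma,g)|\ge|Z(z)|.\tag{6}$$

### 6.2. Valid inequalities

For $k=0,\dots,J$, define a weight $\varphi_k$ on the VPs. A VP in a block at most $k$ has weight $1/2$. A VP in a later block has weight 1 if it is positive and 0 if it is negative. These are dual feasible functions of a familiar kind; see [5].

A link holds at most two VPs. A positive VP of a block later than $k$ can share a link only with a negative VP of at least the same absolute offset, and that VP has weight 0. So each link carries weight at most 1. Writing $\varphi_k(e)$ for the total weight on $e$, we obtain
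$$\psi_k(e):=y_e+\Delta-\varphi_k(e)\ge0.\tag{7}$$
The weights $\varphi_{k-1}$ and $\varphi_k$ differ only on block $k$, and therefore
$$I_k(e)=2\big(\psi_k(e)-\psi_{k-1}(e)\big).\tag{8}$$

A positive and a negative VP of the same block always have total weight 1. Hence, for every $k$, the reference flow puts weight exactly $y_e$ on each gate edge and each test edge.

### 6.3. Directed networks

**Lemma 6.** *If every signing satisfies (4), then in the directed case*
$$\Delta\ge\frac{c_0}{16}\min\{\nu,\sqrt{\nu\ln B}\}.$$

**Proof.** Take a copy that is clean for all blocks. Its test edges $e^+=(z,+,g)$ and $e^-=(z,-,g)$ together carry $2r_g(z)$ positive and $2r_g(z)$ negative VPs of each block. Thus $\psi_k(e^+)+\psi_k(e^-)=2\Delta$ for all $k$.

By (7), both terms lie in $[0,2\Delta]$. By (8), $|I_k(e^\pm)|\le4\Delta$. Now (6) gives $|Z(z)|\le16\Delta$ for all $z$, and the second inequality of (4) completes the proof. □

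### 6.4. Undirected networks

Here every copy may have blocks that are not clean, and their VPs can leave large gaps on some test edges. We show that such gaps are small on average.

**Lemma 7.** *If every signing satisfies (4), then in the undirected case $\Delta\ge c_0\sqrt\nu/40$.*

**Proof.** Give each test edge length $\ell(e)=1$ and each connector length 0. Give the gate edge of a line with first point $z$ length $z_1-1$.

These lengths are differences of a node potential. The potential is 0 at $s$. It is $z_1-1$ at the tail and $z_1$ at the head of a test edge at $z$, and it is constant along connectors. Every route is therefore at least as long as the potential of its destination, with equality for the reference routes.

Weighting the routes by $\varphi_k$ and comparing with the reference flow gives
$$\sum_e\ell(e)\varphi_k(e)\ge\sum_e\ell(e)y_e.$$
Together with (7), this yields
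$$\sum_{e\text{ test}}\psi_k(e)\le\sum_e\ell(e)\psi_k(e)\le\Delta\sum_e\ell(e)\le\Delta(4KB^3+B\Lambda)\le5\Delta KB^3.$$
By (7) and (8),
$$\sum_{k=1}^J\ \sum_{e\text{ test}}|I_k(e)|\le20\Delta JKB^3.$$
By (4) and (6), every clean pair contributes at least $c_0\sqrt\nu B^3$ to the left side. Lemma 5 provides $JK/2$ clean pairs, and the claim follows. □

### 6.5. Proof of Theorems 2 and 3

We may take $c_0\le1$. The conclusions of Lemmas 6 and 7 then also hold when $\Delta>\nu$.

*Theorem 2(a).* Use the system of Lemma 2(a), put $B=\nu^8$, and choose groups for which (4) holds. The instance is fractionally feasible by Lemma 4, and $N\le\nu^{160}$. Lemma 7 gives $\Delta>\nu^{0.4}\ge N^{1/400}$ for large $\nu$. So $\delta=1/400$ works.

*Theorem 3(a).* Use the same system with $\nu=4\lfloor w/64\rfloor$ and $B=\lfloor N^{1/20}\rfloor\ge\nu^8$. The directed instance is acyclic and fractionally feasible. It has at most $16\nu\le w$ bandwidths and size at most $N$. Since $\nu=\Theta(w)$ and $\ln B=\Theta(\log N)$, Lemma 6 gives the bound.

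*Theorems 2(b) and 3(b).* Take a system from Lemma 2(b), put $B=\nu^8$, and construct the instance in randomized polynomial time. If the system is balanced, the instance is feasible. If it is $\gamma$-unbalanced, then with probability at least $3/4$ no routing with the stated number of spare links exists, by Lemmas 3, 6 and 7. For Theorem 3(b), this uses $w\le16\nu$, $N\le\nu^{160}$ and a sufficiently small $c$. Running the supposed algorithm and checking its output would distinguish the two cases with bounded error. □

The hardness carries over to the port constraints of [10].

**Corollary 1.** *Consider the design problem of [10] with one facility type, which uses one port at each end, and with all demands originating at one hub. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm finds, for every feasible instance, a design that exceeds each port limit by at most $N^\delta$. This holds regardless of the cost of the design.*

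**Proof.** Subdivide each edge $e$ of an instance from Theorem 2(b) by a node with $2y_e$ ports. Give the original nodes enough ports to be unrestricted. The size grows from $N$ to at most $3N$.

The two halves of an edge carry the same VPs. If the port excess is at most $(3N)^\delta$, one half has at most $y_e+(3N)^\delta/2\le y_e+N^\delta$ links. This gives a routing of the original instance with $N^\delta$ spare links. □

## 7. Concluding remarks

Divisibility was used in [10] to obtain a short formulation. For single-source traffic, it also keeps the relaxation within two links per edge of a true routing. Without it, the error can be polynomial even when the exact pattern polytope is imposed on every edge. Unless NP $\subseteq$ BPP, no other polynomial-time method avoids a polynomial error. In directed networks, and in the range of Theorem 3, rounding each bandwidth independently is optimal up to a constant factor.

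We have not optimized $\delta$, and the exact order of the error in undirected networks remains open. The reductions use randomness only in Lemma 3. An explicit polynomial-time choice of the groups would replace the assumption NP $\not\subseteq$ BPP by P $\ne$ NP.

## Appendix A

### A.1. Proof of Lemma 1

We use induction on the number $d$ of types present. Passing to a basic solution, write $n\le\sum_p\alpha_pp$ with $\sum_p\alpha_p\le y$ and at most $d$ positive coefficients. Use $\lfloor\alpha_p\rfloor$ links with pattern $p$. The remaining VPs form a vector in $y'P(b)$, where
$$y'=\sum_p(\alpha_p-\lfloor\alpha_p\rfloor)\le d.$$

If $d\le9w^2$, Theorem 5 packs them into $y'+O(\log2w)$ links.

Otherwise, consider the remaining VPs of bandwidth greater than $b/d$. They have at most $w(1+\log_2d)\le3w\sqrt d<d$ types, so we can pack them by induction with parameter $y'$. Then insert the smaller VPs by first fit.

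If no new link is opened, the error is unchanged. If one is opened, all links used for the remaining VPs, except the last, are filled beyond $b(1-1/d)$. Their number is then at most $y'/(1-1/d)+1\le y'+3$. Thus the error never exceeds the larger of 3 and the error in the base case. □

### A.2. Proof of Lemma 2

(a) Divide the elements into quadruples. Let the three partitions use the three perfect matchings of every quadruple. Under any $x$, each quadruple contains at least two pairs of equal signs. So some partition has at least $\nu/6$ pairs with nonzero sum.

(b) We use the bounded-occurrence hardness of 2-2 set splitting due to Guruswami [7]; see also [1]. There are constants $D$ and $\gamma_0>0$ with the following property. Given 4-element sets on $n$ elements, with each element in at most $D$ sets, it is NP-hard to distinguish between these cases:

- some sign vector gives every set sum zero;
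- every sign vector gives a nonzero sum to at least a $\gamma_0$ fraction of the sets.

Delete unused elements, so that there are at least $n/4$ sets. Color the sets greedily with $Q=4D$ colors so that sets of one color are disjoint. Add a mirror element $\bar i$ for each element $i$, and put $\nu=2n$. For each color, form a partition from the sets of that color, their mirror images, and the pairs $\{i,\bar i\}$ for all uncovered $i$.

In the first case, setting $x_{\bar i}=-x_i$ balances the system. In the second case, every $x$ leaves at least $\gamma_0n/(4Q)$ sets of some color with nonzero sum. So $\gamma=\gamma_0/(8Q)$ works. □

### A.3. Proof of Lemma 3

We use the standard lower estimate for binomial tails. There is an absolute constant $\kappa$ such that a sum $R_m$ of $m$ independent uniform signs satisfies
$$\Pr[R_m\ge\rho]\ge\exp\big(-\kappa(1+\rho^2/m)\big)\qquad(0\le\rho\le m).$$

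Fix a signing before the groups are chosen. The vectors $x^z$ are then fixed, and the variables $Z(z)$ are independent.

With probability at least $1/Q$, the partition chosen at $z$ has at least $\gamma\nu$ sets with $x^z(C)\ne0$. Condition on such a partition. Then $Z(z)=\sum_C\varepsilon_Cx^z(C)$ with independent uniform signs $\varepsilon_C$. At least $\gamma\nu/2$ of the nonzero terms have the same absolute value, either 2 or 4. The sum of the other terms is independent of them and is nonnegative with probability at least $1/2$. Hence
$$\Pr[Z(z)\ge\rho]\ge\frac1{2Q}\exp\Big(-\kappa-\frac{2\kappa\rho^2}{\gamma\nu}\Big)\qquad(0\le\rho\le\gamma\nu/2).\tag{9}$$

For $\rho=\sqrt\nu$, the right side of (9) is a constant $p_0>0$. By the Chernoff bound,
$$\Pr\Big[\sum_z|Z(z)|<\tfrac12p_0\sqrt\nu B^3\Big]\le\exp(-p_0B^3/8).$$

Next take $\rho=c_0\min\{\nu,\sqrt{\nu\ln B}\}$, with $c_0\le\min\{p_0/2,\gamma/2\}$ so small that $2\kappa c_0^2/\gamma\le1/4$. For large $\nu$, the right side of (9) is at least $B^{-1/2}$. Therefore
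$$\Pr\big[\max_z|Z(z)|<\rho\big]\le\exp(-B^{5/2}).$$

There are at most $2^\Lambda$ signings, and $\Lambda\le24B^{19/8}$ by (3) and $B\ge\nu^8$. A union bound proves the lemma. □

### A.4. Proof of Lemma 5

*Step 1: backward steps.* A *backward step* is a traversal of an edge against the orientation of Section 5.3. Let $\beta$ be the total number of backward steps over all routes. In the directed case, $\beta=0$.

For the undirected case, assign heights to the nodes as follows:

- the hub has height 0;
- a test edge at $z$ has its tail at height $3z_1-1$ and its head at height $3z_1$;
- the gate of a line starting at $z$ has height $3z_1-2$;
- a terminal of a line ending at $z$ has height $3z_1+1$.

Along its orientation, each edge rises by an amount between 1 and $3B$. Take this amount as its length. The length of a route equals the height of its destination plus twice the length of its backward steps.

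The reference flow has no backward steps and places at least $2y_e-2$ VPs on edge $e$. The given routing places at most $2y_e+2\Delta$ there. Comparing total lengths and using (5), we get
$$\beta\le3B|E|(\Delta+1)\le KB^6.\tag{10}$$

*Step 2: gate edges.* Each route uses exactly one gate edge. The total bandwidth of all VPs equals the capacity of the gate edges without their spare links. The unused capacity on these edges is thus $2H\Delta\Lambda$.

A link that is not full wastes at least one unit. Hence such links on gate edges hold at most
$$4H\Delta\Lambda\le160J\nu^2\Lambda\le JB^4$$
VPs.

Call an ordinary VP *matched* if, on the gate edge that it uses, it shares a link with a pad of the same block and direction that is destined for that gate. An unmatched VP either lies in a link that is not full, or shares a full link with a pad destined for another gate. Such a pad must reach its own gate through a connector, which is a backward step. So the number $U$ of unmatched ordinary VPs satisfies
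$$U\le JB^4+\beta.\tag{11}$$

*Step 3: changes of direction.* Define
$$\pi_i(z)=z_3-2iz_2+i^2z_1.$$
Then $\pi_i(v_j)=(j-i)^2$. In particular, $\pi_i$ is constant on each line of direction $i$. Its values on $\Omega$ differ by at most $(1+i)^2B\le B^2$.

Let $z_\lambda$ be the first point of line $\lambda$. Consider an ordinary VP of direction $i$ that belongs to line $\lambda$ and starts on the gate edge of line $\lambda'$. Define its *drift* as
$$\pi_i(z_\lambda)-\pi_i(z_{\lambda'}).$$
Every drift is an integer of absolute value at most $B^2$.

Suppose that the VP takes no backward step. It then moves from $z_{\lambda'}$ to the last point of $\lambda$. So its drift is the sum of $(j-i)^2$ over the connectors between test edges that it uses, where $j$ is the direction of the connector. In particular, its drift is nonnegative.

Now fix a block and a direction $i$. Each line of that direction has $K$ ordinary VPs and $K$ pads in the block. Map each matched VP to the pad sharing its gate link, and extend this map to a bijection between these ordinary VPs and pads. If every ordinary VP started at the gate of its image, the drifts would sum to zero. Matched VPs do start there, and each unmatched VP changes the sum by at most $B^2$.

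Summing over all blocks and directions, the total drift is at most $B^2U$. At most $\beta$ ordinary VPs take a backward step, and each has drift at least $-B^2$. Hence at most $B^2(U+\beta)$ ordinary VPs have positive drift and no backward step.

*Step 4: counting.* Consider a matched VP of direction $i$ with zero drift and no backward step. It enters through the gate of a line $\lambda'$ of direction $i$, and it uses only connectors of that direction between test edges. It therefore stays on one track of $\lambda'$ until it enters its own terminal. The last point of its own line $\lambda$ thus lies on $\lambda'$, which forces $\lambda'=\lambda$. So this VP follows one of its own tracks.

The first condition for cleanness therefore fails for at most $U+\beta+B^2(U+\beta)$ pairs.

A VP that uses an edge of a copy not containing its destination must leave that copy through a gate. This is a backward step on a connector of that copy. So the second condition fails for at most $\beta$ pairs.

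By (11), the number of pairs that are not clean is at most
$$2B^2(U+\beta)\le2JB^6+4B^2\beta.$$
In the directed case this equals $8B^6<K$, so some copy is clean for all blocks. In the undirected case, (10) and $J=K=12B^8$ bound it by $6KB^8=JK/2$. □
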